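\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,times}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\rm T}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calT}{\mathcal{T}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\KL}{KL}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}

\begin{document}
\title{Sparse Median Regression over Networks with Unknown Noise Levels:\\ Four Observations per Node Attain the Known-Noise Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
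We study sparse linear regression over a peer-to-peer network whose nodes have different, unknown noise distributions. The noise has median zero and may be asymmetric and arbitrarily heavy-tailed. Existing decentralized methods reach the rate of the pooled median regression estimator, provided that every node has a large sample. We propose a reweighted method that needs no local sample size and no initial estimator, converges linearly, and can beat the pooled estimator by a polynomial factor. Suppose that node $j$ has $n_j$ observations of noise scale $\sigma_j$, and that the coefficient vector is $s$-sparse in $\R^p$. With four observations per node, the error is of order $\{s\log(ep/s)/\sum_j n_j\sigma_j^{-2}\}^{1/2}$, where the $O(s\log(ep/s))$ most precise observations are left out of the sum. Unless those observations dominate the sum, this is optimal even for a central machine that knows every noise distribution. We prove that four observations are necessary. We also determine the price of having fewer, exactly for three observations and up to a logarithmic factor for one or two.
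\end{abstract}

\section{Introduction}\label{sec:intro}

In decentralized learning, the nodes of a network fit a common model by exchanging messages with their neighbors. Three features of such systems make estimation difficult.
1) {\em Small local samples}. A node may hold far too little data to form an estimate of its own.
2) {\em Heavy tails}. The noise may be skewed and may have no finite moment.
3) {\em Unequal precision}. Noise levels may differ by orders of magnitude, and it is not known which nodes are accurate.

We consider $m$ nodes. Node $j\in[m]$ holds $n_j$ observations from the linear model
\begin{equation}\label{eq:model}
y_i=x_i^\T\beta^*+\epsilon_i ,
\end{equation}
where the support $S$ of $\beta^*\in\R^p$ has at most $s$ elements, $1\le s\le p$, and $\epsilon_i$ has conditional median zero. The noise at node $j$ has an unknown scale $\sigma_j$, which is of the order of the reciprocal of its density at zero. We write $N=\sum_jn_j$ and $n=\min_jn_j$.

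Liu, Mao and Zhang \cite{LMZ} introduced decentralized surrogate median regression for this model. Their main result \cite[Theorem 5]{LMZ} gives the error $O_{\mathbb P}(\sqrt{s\log N/N})$ after logarithmically many rounds. It assumes $p<n$, $n\ge N^c$, $s=O(n^r)$ with $r<1/3$, an irrepresentable condition, consistent local initial estimators supported in $S$, and one noise density for the whole network. The strongest later result that we know is due to Yang, Shi and Zhu \cite{YSZ}. They obtain $\sqrt{s\log(pm)/N}$ from a local initialization when $n\gtrsim ms\log(pm)$ and all nodes have comparable noise levels.

Both papers aim at the accuracy of median regression on the pooled data. If the scales were known, however, weighting the nodes would give the rate
\begin{equation}\label{eq:oracle}
\sqrt{\frac{s\log(ep/s)}{\Lambda}},\qquad \Lambda=\sum_{j=1}^m\frac{n_j}{\sigma_j^2},
\end{equation}
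which can be smaller than the pooled rate by a factor $\sqrt m$. A node with a few observations cannot estimate its scale consistently. This leads to the following question: {\em How many observations per node are needed for a linearly convergent decentralized method to attain \eqref{eq:oracle} without knowing the scales?}

The answer is four. For a failure probability $\delta\in(0,1)$, put
\begin{equation}\label{eq:ell}
k=s\log\frac{ep}{s}+\log\frac1\delta,\qquad
\ell=\begin{cases}(N/k)^{1/2},&n=1,\\ (N/k)^{1/4},&n=2,\\ \log(eN/k),&n=3,\\ 1,&n\ge4.\end{cases}
\end{equation}
We develop a decentralized reweighted median regression (deRMR) method and prove the following.
\begin{itemize}
\item Under the single sample size condition $N\gtrsim k$, every node attains the error $O(\sqrt{k\ell/\Lambda})$, with the $O(k\ell)$ most precise observations left out of $\Lambda$ (Theorem~\ref{thm:main}). The scales are arbitrary. For equal scales the method attains the minimax rate $\sqrt{k/N}$ for every $n\ge1$.
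\item The method starts from zero and converges linearly on every connected network. An iteration takes $O(\log(2m)/\sqrt{1-\rho})$ rounds, where $1-\rho$ is the spectral gap, and a message consists of $p+1$ numbers.
\item The rate \eqref{eq:oracle} cannot be improved even with known noise distributions (Theorem~\ref{thm:known}). For $n\le3$, no estimator attains it. The factor $\ell$ is necessary for $n=3$, and it is necessary up to $\min\{s,\log(eN/k)\}$ for $n\le2$ (Theorem~\ref{thm:price}).
\end{itemize}

\subsection{Related Work}

Sparse quantile regression with a central machine is studied in \cite{CLMY,TBZ}. For least squares over networks, gradient tracking attains the pooled rate without a local sample size condition \cite{MSSC}. The paper \cite{YSZ} carries gradient tracking over to the quantile loss. Its authors note that sample splitting would lower their requirement on $n$ to order $\log N$, at the cost of a logarithmic factor in the error bound. Our method does not split the sample across iterations.

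Weighting a quantile regression by the density at the quantile is classical \cite{Koenker}. So is the difficulty of estimating weights from a few replicates \cite{NS,CC}. Finite-sample theory for unknown unequal variances concerns mainly Gaussian or symmetric noise, both for a common mean \cite{CDKL,LY,DLLZ,CV,HSS} and for regression with one observation per variance \cite{CS}. The closest result is that of Compton and Valiant \cite{CV}. For spherical Gaussian observations in two dimensions, they attain the known-variance rate up to logarithms, with the most precise observation left out. This trimmed benchmark goes back to \cite{CDKL}. We borrow their idea of using one part of a source's data to judge its precision and another part to locate the parameter. The lower bound that we put on the weights plays the role of their fallback on a median-like statistic. Our setting differs in that the parameter is high-dimensional and the noise has no symmetry.

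The optimization tools are known. Geometrically decreasing subgradient steps go back to \cite{Goffin} and were combined with hard thresholding for median regression in \cite{SLCX}. Thresholding at an enlarged sparsity level is from \cite{JTK}, and Chebyshev gossip is used as in \cite{Scaman}. Drawing the scales at random in a lower bound follows \cite{CDKL,LY}. The new steps are a bound for the reweighted loss that holds for all sparse iterates and all radii without logarithmic loss, and the asymmetric noise distributions behind Theorem~\ref{thm:price}.

Section~\ref{sec:method} describes the method, Section~\ref{sec:theory} states the assumptions and results, and Section~\ref{sec:concl} concludes. All proofs are in the Supplementary Material at the end of the paper.

\section{Methodology}\label{sec:method}

The method has two loops. The outer loop keeps an estimate $\beta$ and a radius $r$ that bounds its error, and shrinks $r$ by a constant factor at each step. The inner loop computes two sums over the network.

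\subsection{Decentralized Median Regression with Blocks}

The network is an undirected graph on $[m]$. In one round, every node may send one message to its neighbors. Let $\nu=\min\{n,4\}$. Node $j$ divides its data into a set $\calB_j$ of $\lfloor n_j/\nu\rfloor$ blocks of size $\nu$ and ignores the remainder. A block $b$ consists of a {\em score} observation $(x_b,y_b)$ and $\nu-1$ {\em auxiliary} observations, stacked as $X_b\in\R^{(\nu-1)\times p}$ and $Y_b\in\R^{\nu-1}$. An empty vector has norm zero. The auxiliary observations determine a weight $w_b$, and the outer loop takes a subgradient step on $\sum_bw_b|y_b-x_b^\T\beta|$ with the weights held fixed.

\subsection{Reweighting for Outer Loop}

Given $(\beta,r)$, define
\begin{equation}\label{eq:w}
w_b=\alpha+\frac{r}{r+|Y_b-X_b\beta|_2},\qquad \alpha=\ell\sqrt{k/N}.
\end{equation}
If $\nu\ge2$ and $|\beta-\beta^*|_2\le r$, the second term is typically of order $\min\{1,r/\sigma_j\}$. Node $j$ computes
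\begin{equation}\label{eq:gQ}
g_j=-\sum_{b\in\calB_j}w_b\sgn(y_b-x_b^\T\beta)\,x_b,\qquad
Q_j=\sum_{b\in\calB_j}w_b\Big(M-\frac{|y_b-x_b^\T\beta|}{r}\Big)_+ ,
\end{equation}
where $M$ is a constant. Put $g=\sum_jg_j$ and $Q=\sum_jQ_j$. Up to normalization, $Q$ is a weighted kernel estimate of the residual density at zero. It sets the step size, as the density estimate does in \cite{CLMY,LMZ}. It also measures how much information is left at radius $r$, and so it tells the nodes when to stop.

\subsection{Consensus for Inner Loop}

Let $\W$ and $\rho$ be as in Assumption~\ref{ass:net} below, and let $\mathsf C_T$ be the Chebyshev polynomial of degree $T$. Put
\[
P_T(t)=\mathsf C_T(t/\rho)/\mathsf C_T(1/\rho),\qquad \varepsilon_T=1/\mathsf C_T(1/\rho).
\]
Given local vectors $z_j$, the nodes use $T$ rounds of the three-term Chebyshev recursion to compute $m\sum_{j'}[P_T(\W)]_{jj'}z_{j'}$. For $T$ further rounds, each node replaces its vector by the coordinatewise maximum over itself and its neighbors. The second stage makes all nodes agree exactly, which matters because signs and thresholding are discontinuous.

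Let $\Pi_q$ keep the $q$ entries of largest absolute value and set the others to zero, with ties broken by index.

\begin{algorithm}[H]
\caption{Decentralized Reweighted Median Regression (deRMR).}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Local data, a radius $R>0$, and parameters $\eta,\gamma,M,q,\lambda,T$.
\STATE Every node sets $\beta_0^{(j)}=0$ and $r_0=R$.
\FOR{$v=0,1,2,\dots$}
\STATE Node $j$ computes $(g_j,Q_j)$ at $(\beta_v^{(j)},r_v)$ by \eqref{eq:w} and \eqref{eq:gQ}.
\STATE The inner loop, applied to $z_j=(g_j,Q_j)$, returns $(\widehat g,\widehat Q)$.
\STATE If $\widehat Q\le\lambda$, stop and keep $(\beta_v^{(j)},r_v)$ for all later indices.
\STATE Set $\beta_{v+1}^{(j)}=\Pi_q\big(\beta_v^{(j)}-\eta r_v\,\widehat g/\widehat Q\big)$ and $r_{v+1}=\gamma r_v$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{rem}
Step 3 costs $O(n_jp)$ operations. The tuning uses $N,m,\nu,\rho,s,\delta$ and the constant $\kappa$ in the assumptions below. It uses no information about the scales $\sigma_j$.
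\end{rem}

\section{Theoretical Results}\label{sec:theory}

We write $|u|_2$ for the Euclidean norm, $|u|_0$ for the number of nonzero entries, and $u_A$ for $u$ with its entries outside $A$ set to zero. The spectral norm is $\|\cdot\|$ and the sub-Gaussian norm is $\|\cdot\|_{\psi_2}$. We fix a constant $\kappa\ge6$.

\subsection{Technical Assumptions}

\begin{assum}\label{ass:net}
The matrix $\W\in\R^{m\times m}$ is symmetric, $\W\mathbf 1=\mathbf 1$, and $\W_{jj'}=0$ for distinct nodes that are not neighbors. Moreover, $\|\W-\mathbf 1\mathbf 1^\T/m\|\le\rho$ for some $\rho\in(0,1)$.
\end{assum}

\begin{assum}\label{ass:x}
The $N$ observations are independent. For every $i$ and every unit vector $u$,
\[
\E\exp\{(x_i^\T u)^2/\kappa^2\}\le2,\qquad \E(x_i^\T u)^2\ge\kappa^{-2}.
\]
\end{assum}

\begin{assum}\label{ass:f}
There are numbers $\sigma_1,\dots,\sigma_m>0$ such that, for each observation $i$ at node $j$, the law of $\epsilon_i$ given $x_i$ has median zero and has a density that is at most $\kappa/\sigma_j$ on $\R$ and at least $1/(\kappa\sigma_j)$ on $[-\sigma_j,\sigma_j]$.
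\end{assum}

Every connected graph has a matrix as in Assumption~\ref{ass:net}. Assumption~\ref{ass:x} is the sub-Gaussian and eigenvalue condition of \cite{LMZ}, with constants uniform over the nodes. Assumption~\ref{ass:f} holds with equal scales for the bounded Lipschitz density with $f(0)>0$ assumed there. It also allows the shape of the noise to depend on the node and on the covariate. Unlike \cite{YSZ}, we impose the lower density bound for each value of the covariate rather than on average.

\subsection{Convergence of the Inner Loop}

\begin{prop}\label{prop:inner}
Under Assumption~\ref{ass:net}, $\varepsilon_T\le2^{1-T\sqrt{1-\rho}}$. If $\varepsilon_T<1/m$, the inner loop returns the same vector $\widehat z$ at every node, and for every coordinate $l$,
\[
\Big|\widehat z_l-\sum_jz_{j,l}\Big|\le m\varepsilon_T\Big(\sum_jz_{j,l}^2\Big)^{1/2}.
\]
\end{prop}

\subsection{Statistical Properties of the Estimator}

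Give each observation the scale of its node, and sort these scales as $\sigma_{(1)}\le\dots\le\sigma_{(N)}$. For $K\ge0$, let
\[
\Lambda_1(K)=\sum_{i>K}\sigma_{(i)}^{-1},\qquad \Lambda_2(K)=\sum_{i>K}\sigma_{(i)}^{-2},
\]
so that $\Lambda=\Lambda_2(0)$. Our main result is the following.

\begin{thm}\label{thm:main}
There are constants $\eta,\gamma\in(0,1)$ and $M,C_0,C_1,C_2,C_3>1$, depending only on $\kappa$, with the following property. Suppose that Assumptions~\ref{ass:net}--\ref{ass:f} hold and that $N\ge16C_3^2k$. Run Algorithm~\ref{alg} with $q=\min\{C_0s,p\}$, $\lambda=C_1k\ell$ and $\varepsilon_T\le1/(C_2m^2)$. Put
\begin{equation}\label{eq:rstar}
K=C_3k\ell,\qquad K'=C_3\sqrt{Nk},\qquad
r_*=\min\bigg\{\sqrt{\frac{K}{\Lambda_2(K)}},\ \frac{K'}{\Lambda_1(K')}\bigg\}.
\end{equation}
Then, with probability at least $1-\delta$, simultaneously for all $R\ge|\beta^*|_2$, $v\ge0$ and $j\in[m]$,
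\begin{equation}\label{eq:main}
|\beta_v^{(j)}-\beta^*|_2\le r_v\le\max\{\gamma^vR,\ r_*\}.
\end{equation}
\end{thm}

By Proposition~\ref{prop:inner}, the accuracy $r_*$ is reached after
\[
O\Big(\frac{\log(2m)}{\sqrt{1-\rho}}\,\log\Big(2+\frac R{r_*}\Big)\Big)
\]
rounds. The corresponding network factor in \cite{YSZ} is $\log(sm^2)/\log(1/\rho)$. The second term in \eqref{eq:rstar} is the regression analogue of the known bound for the median of observations with unequal scales \cite{Xia,DLLZ}. The first term is the gain from reweighting.

\begin{cor}\label{cor}
In the setting of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}[(a)]
\item For every $n\ge1$, we have $r_*\le4C_3\,\sigma_{(\lceil N/2\rceil)}\sqrt{k/N}$.
\item If $\Lambda_2(K)\ge\Lambda/2$, then $r_*\le\sqrt{2C_3k\ell/\Lambda}$. This condition holds for all scales when $n\ge2K$.
\item Suppose that \eqref{eq:main} holds and $\gamma^vR\le r_*$. Then $\widehat S=\{l:|\beta^{(j)}_{v,l}|>r_v\}$ is contained in $S$, and it equals $S$ if $\min_{l\in S}|\beta_l^*|>2r_*$.
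\end{enumerate}
\end{cor}

Under the assumptions of \cite{LMZ}, part (a) improves $O_{\mathbb P}(\sqrt{s\log N/N})$ to $O_{\mathbb P}(\sqrt{s\log(ep/s)/N})$. It needs none of the restrictions of that paper listed in Section~\ref{sec:intro}.

Part (b) goes beyond the pooled estimator. Suppose that a fraction $\pi$ of the observations have scale $1$ and the others have scale $1/\pi$. If $n\ge4$ and $\pi N\gtrsim k$, our error is $O(\sqrt{k/(\pi N)})$. Already for an intercept alone, the pooled median has asymptotic standard deviation of order $1/(\pi\sqrt N)$. The ratio $\pi^{-1/2}$ is $\sqrt m$ when one of $m$ equally large nodes is precise.

\begin{rem}
A prior bound on $|\beta^*|_2$ is not needed. Given $x_i$, the noise has each sign with probability $1/2$. By the Paley--Zygmund inequality, $\Pr(|y_i|\ge c|\beta^*|_2)\ge c$ for some $c=c(\kappa)>0$. Hence $R=\max_i|y_i|/c$ is valid with probability at least $1-e^{-cN}$. The nodes can compute it in $T$ rounds, and the event in Theorem~\ref{thm:main} does not depend on $R$.
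\end{rem}

\subsection{Lower Bounds}

In this subsection and in its proofs we take $k=s\log(ep/s)$ in \eqref{eq:ell}. For fixed $\delta$ this changes only constants. An estimator may use all $N$ observations, with no limit on computation or communication. The first bound is a standard application of Fano's inequality.

\begin{thm}\label{thm:known}
Fix any $n_j$ and $\sigma_j$. Let $x_i\sim N(0,I_p)$, and let the noise at node $j$ be $N(0,\sigma_j^2)$, independent of the covariates. For every estimator $\widehat\beta$ there is an $s$-sparse $\beta^*$ such that
\[
\Pr\big(|\widehat\beta-\beta^*|_2\ge c\sqrt{k/\Lambda}\,\big)\ge1/10,
\]
where $c>0$ is an absolute constant.
\end{thm}

Thus, for $n\ge4$, Corollary~\ref{cor}(b) is optimal for each set of scales to which it applies. The next result shows that $n\ge4$ is needed.

\begin{thm}\label{thm:price}
Let $n_j=n\in\{1,2,3\}$ for all $j$. Put $\Delta=1$ if $n=3$, and $\Delta=\min\{s,\log(eN/k)\}$ if $n\le2$. For every $D\ge1$ there is $c_D>0$, depending only on $D$, such that the following holds when $N\ge k/c_D$. For every estimator $\widehat\beta$ there is a model \eqref{eq:model} that satisfies Assumptions~\ref{ass:x} and \ref{ass:f} and $\Lambda_2(Dk\ell)\ge\Lambda/2$, and in which
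\[
\Pr\bigg(|\widehat\beta-\beta^*|_2\ge c_D\sqrt{\frac{k\ell}{\Delta\Lambda}}\,\bigg)\ge\frac1{10}.
\]
\end{thm}

For bounded $s$ and any $p$, ignorance of the noise distributions therefore multiplies the error, in the worst case, by a factor of exact order
\[
(N/k)^{1/4},\qquad(N/k)^{1/8},\qquad\sqrt{\log(eN/k)},\qquad 1
\]
for $n=1$, $n=2$, $n=3$ and $n\ge4$, respectively. The last two orders are exact for all $s$.

\section{Conclusion}\label{sec:concl}

With four observations per node, a linearly convergent decentralized method estimates a sparse median regression at the rate of a central machine that knows the noise distributions, unless a few observations carry most of the precision. Three observations do not suffice.

Some questions remain. For $n\le2$ and growing $s$, our bounds differ by the factor $\sqrt\Delta$. We do not claim optimality when the $K$ most precise observations dominate $\Lambda$. Finally, the signal strength in Corollary~\ref{cor}(c) is larger by about $\sqrt s$ than in the support recovery result of \cite{LMZ}, which uses stronger assumptions. Our improvement concerns the estimation theorem of that paper.

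\appendix
\section*{Supplementary Material}

\section{Proof of Proposition~\ref{prop:inner}}

We have $\mathsf C_T(1/\rho)\ge\frac12(1+\sqrt{1-\rho^2})^T\ge2^{T\sqrt{1-\rho}-1}$. Since $P_T(1)=1$ and $|P_T|\le\varepsilon_T$ on $[-\rho,\rho]$,
\[
\|P_T(\W)-\mathbf 1\mathbf 1^\T/m\|\le\varepsilon_T .
\]
So after the first stage, the value at every node satisfies the stated error bound. If $\varepsilon_T<1/m$, all entries of $P_T(\W)$ are positive. An entry vanishes when the two nodes are at distance more than $T$, so the diameter is at most $T$. The second stage therefore gives every node the maximum over the network. \qed

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}

In this section $c,C>0$, and the constants in $\asymp$, depend only on $\kappa$. They do not depend on $C_0,\dots,C_3$, which are chosen in Section~\ref{app:ind}. Since $N\ge k$, we have $1\le\ell\le2\sqrt{N/k}$. Hence $\alpha\le2$, $K\le N/2$ and $K'\le N/4$.

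\subsection{Estimates for one block}

Let $\sigma_b$ be the scale of block $b$, let $\epsilon_b$ be its score noise, and let $e_b=Y_b-X_b\beta^*$. Put $a_b(r)=\min\{1,r/\sigma_b\}$. At $\beta=\beta^*+ru$, the weight is
\[
w_b(u,r)=\alpha+\frac1{1+|e_b/r-X_bu|_2}\in(0,3].
\]
We write $a(r)$ and $w(u,r)$ for the vectors indexed by blocks, and we allow $r=\infty$. Define
\[
\phi_b(t,r)=|\epsilon_b/r-t|-|\epsilon_b/r|=-t\sgn\epsilon_b+2\big(t\sgn\epsilon_b-|\epsilon_b|/r\big)_+ .
\]
The last expression defines $\phi_b$ for all $r\in[0,\infty]$. It is convex and $1$-Lipschitz in $t$, vanishes at $t=0$, and is nondecreasing in $r$. Also $\E[\phi_b(t,0)\mid x_b]=0$.

Define nondecreasing functions $\mu_1,\mu_2$ on $(0,1]$ by
\[
\begin{array}{c|cccc}
&\nu=1&\nu=2&\nu=3&\nu=4\\\hline
\mu_1(a)&1&a\log(e/a)&a&a\\
\mu_2(a)&1&a&a^2\log(e/a)&a^2
\end{array}
\]
and put
\begin{equation}\label{eq:Gamma}
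\Gamma(r)=\sum_ba_b(r)\{\alpha+\mu_1(a_b(r))\}\ \ge\ \alpha\sum_ba_b(r)+\sum_ba_b(r)^2 .
\end{equation}
The function $\Gamma$ is continuous and nondecreasing, tends to zero as $r\to0$, and is constant for large $r$.

\begin{lem}\label{lem:block}
Let $r\in(0,\infty]$ and $a_b=a_b(r)$.
\begin{enumerate}[(i)]
\item $\E[w_b(0,r)^\theta\mid X_b]\asymp\alpha^\theta+\mu_\theta(a_b)$ for $\theta=1,2$.
\item $\kappa^{-1}a_b\min\{t^2,|t|\}\le\E[\phi_b(t,r)\mid x_b]\le2\kappa a_b(|t|+t^2)$ for all $t\in\R$.
\item If $J\ge k\ell$ and $\Gamma(r)\le2J$, then $\sum_b\{\alpha^2+\mu_2(a_b)\}\le C\ell J$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Given $X_b$, the entries of $e_b$ are independent. For $r\le\sigma_b$, Assumption~\ref{ass:f} gives $\Pr(|e_b|_2\le tr\mid X_b)\asymp\min\{1,a_bt\}^{\nu-1}$. Hence
\[
\E[(1+|e_b|_2/r)^{-\theta}\mid X_b]\asymp\int_0^\infty\frac{\min\{1,a_bt\}^{\nu-1}}{(1+t)^{\theta+1}}\,dt .
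\]
The integral is of order $a_b^{\min\{\theta,\nu-1\}}$, with an additional factor $\log(e/a_b)$ when $\theta=\nu-1$. This is $\mu_\theta(a_b)$. For $r>\sigma_b$, the expectation lies between its value at $r=\sigma_b$ and $1$.

(ii) Let $F$ be the conditional distribution function of $\epsilon_b$. For finite $r$, the expectation equals $\int_0^t\{2F(rz)-1\}\,dz$. The integrand has the sign of $z$, and
\[
2\kappa^{-1}a_b\min\{|z|,1\}\le|2F(rz)-1|\le2\kappa a_b(1+|z|).
\]
Integrate these bounds. For $r=\infty$ we have $\phi_b=|t|$, and the claim is immediate.

(iii) First, $\sum_b\alpha^2\le\ell^2k\le\ell J$. It remains to bound $\sum_b\mu_2(a_b)$. For $\nu=1$ it is at most $N=\ell^2k$. For $\nu=2$ we have $\alpha=1/\ell$, so it is at most $\ell\Gamma(r)$ by \eqref{eq:Gamma}. For $\nu=3$, the blocks with $a_b\ge\sqrt{k/N}$ contribute at most $\ell\Gamma(r)$, and each other block contributes at most $\ell k/N$. For $\nu=4$ the sum is at most $\Gamma(r)$.
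\end{proof}

\subsection{Uniform control of the weights}

Let $U=\{u:|u|_2\le1,\ |u|_0\le3q\}$ and $d=3C_0k$. The set $U$ is a union of at most $e^d$ unit balls in coordinate subspaces of dimension at most $d$. For $\varepsilon\in(0,1]$, take an $\varepsilon$-net in each of these balls. Their union $U_\varepsilon$ has at most $(9/\varepsilon)^d$ points. Moreover, $U\subseteq\operatorname{conv}(2U_{1/2})$ and $|U_{1/2}|\le e^{3d}$.

A {\em range of level $J$} is an interval $[r_-,r_+]\subseteq(0,\infty]$ on which $J\le\Gamma\le2J$. We always assume $J\ge\ell d$. The ratio $r_+/r_-$ need not be bounded. For such a range, let
\[
\calW=\{w(u,r):u\in U,\ 0<r\le r_+\}.
\]
This set depends only on the auxiliary observations.

\begin{lem}\label{lem:weights}
With probability at least $1-3e^{-cJ}$, the following hold.
\begin{enumerate}[(a)]
\item $|w|_2^2\le C\ell J$ and $\langle w,a(r_+)\rangle\le CJ$ for all $w\in\calW$.
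\item $\langle w(u,r),a(r_-)\rangle\ge cJ$ for all $u\in U$ and $r\in[r_-,r_+]$.
\item For every $\varepsilon\in(0,1]$, the set $\calW$ can be covered by $(C/\varepsilon)^{Cd}$ Euclidean balls of radius $\varepsilon\sqrt{\ell J}$.
\end{enumerate}
\end{lem}

\begin{proof}
The weights are not convex in $u$, so we use a convex envelope. Put $Z_b=|e_b|_2/r_+$, $\omega_b=w_b(0,r_+)$, $\xi_b(u)=1+|X_bu|_2$, and
\[
H_b(u)=\omega_b\xi_b(u)+(4|X_bu|_2-Z_b)_+ .
\]
This function is nonnegative and convex. Its second term is at most $4\xi_b$, and it is nonzero only if $1\le4\xi_b\omega_b$. Therefore $H_b\le7\xi_b$ and $H_b\le17\xi_b^2\omega_b$.

Fix $u\in2U$, so that $\|\xi_b(u)\|_{\psi_2}\le C$. Use $e^z-1\le ze^z$, condition on $X_b$, and apply Lemma~\ref{lem:block}(i). For small $c$ this gives
\begin{align*}
\E e^{cH_b^2}-1&\le C\,\E[\xi_b^4e^{49c\xi_b^2}\omega_b^2]\le C\{\alpha^2+\mu_2(a_b(r_+))\},\\
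\E e^{ca_b(r_+)H_b}-1&\le Ca_b(r_+)\E[\xi_b^2e^{7c\xi_b}\omega_b]\le Ca_b(r_+)\{\alpha+\mu_1(a_b(r_+))\}.
\end{align*}
The right sides sum to at most $C\ell J$ and $CJ$, by Lemma~\ref{lem:block}(iii) and \eqref{eq:Gamma}. By independence and Markov's inequality, each of the bounds
\begin{equation}\label{eq:H}
\sum_bH_b(u)^2\le C\ell J,\qquad\sum_ba_b(r_+)H_b(u)\le CJ
\end{equation}
fails with probability at most $e^{-4J}$. Take a union bound over $2U_{1/2}$. Both sums are convex in $u$, so \eqref{eq:H} holds on all of $U$ with probability at least $1-2e^{-J}$. We work on this event.

(a) The triangle inequality gives
\begin{equation}\label{eq:sand}
w_b(0,r)/\xi_b(u)\le w_b(u,r)\le w_b(0,r)\,\xi_b(u).
\end{equation}
Since $w_b(0,r)$ is nondecreasing in $r$, we get $w_b(u,r)\le H_b(u)$ for $r\le r_+$. Now use \eqref{eq:H}.

(b) Write $a_b=a_b(r_-)$ and $w_b^-=w_b(0,r_-)$. The variables $a_bw_b^-$ are independent and lie in $[0,3]$. Their sum has mean at least $c\Gamma(r_-)$. By the Chernoff bound, $\sum_ba_bw_b^-\ge cJ$ with probability at least $1-e^{-cJ}$. For $r\in[r_-,r_+]$, \eqref{eq:sand} and $w_b^-\le\omega_b$ give $(w_b^-)^2\le w_b(u,r)H_b(u)$. By Cauchy--Schwarz and \eqref{eq:H},
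\[
(cJ)^2\le\Big(\sum_ba_bw_b(u,r)\Big)\Big(\sum_ba_bH_b(u)\Big)\le CJ\sum_ba_bw_b(u,r).
\]

(c) For $u,h\in U$ and $r\le r_+$, we claim that
\begin{equation}\label{eq:prod}
w_b(u,r)|X_bh|_2\le2H_b(u)+2H_b(h).
\end{equation}
If $|X_bu|_2\le Z_b/2$, then $w_b(u,r)\le2\omega_b$, which proves the claim. Otherwise $t=\max\{|X_bu|_2,|X_bh|_2\}$ exceeds $Z_b/2$. The left side is then at most $3t\le\frac32(4t-Z_b)$, which again proves it.

Next, $|w_b(u,r)-w_b(u',r)|\le w_b(u,r)|X_b(u-u')|_2$. If $u\ne u'$ lie in the same coordinate ball of $U$, apply \eqref{eq:prod} with $h=(u-u')/|u-u'|_2$. With \eqref{eq:H}, this gives
\begin{equation}\label{eq:lip}
|w(u,r)-w(u',r)|_2\le C\sqrt{\ell J}\,|u-u'|_2 .
\end{equation}

Now fix $u$ and vary $t=1/r\in[1/r_+,\infty)$. Since $|te_b-X_bu|_2$ is convex in $t$, the weight $w_b$ is unimodal in $t$. Its values lie in $[0,H_b(u)]$, so its total variation is at most $2H_b(u)$. Let $V_b(t)$ be its variation on $[1/r_+,t]$, and put $\Psi(t)=\sum_bH_b(u)V_b(t)$. Then $0\le\Psi\le C\ell J$ and
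\[
|w(u,1/t)-w(u,1/t')|_2^2\le|\Psi(t)-\Psi(t')|.
\]
So this curve is covered by $C/\varepsilon^2$ sets of diameter at most $\varepsilon\sqrt{\ell J}$. Do this for every $u\in U_\varepsilon$, use \eqref{eq:lip}, and rescale $\varepsilon$.
\end{proof}

\subsection{Uniform control of the update}

For a set $\calB$ of blocks, let
\[
L_\calB(w,h,t,r)=\sum_{b\in\calB}w_b\,\phi_b(x_b^\T h+t,r),
\]
and let $\bar L_\calB$ be its expectation with all four arguments held fixed. We omit the subscript when $\calB$ contains all blocks.

By Assumption~\ref{ass:x} and the Paley--Zygmund inequality, $\Pr(|x_b^\T u|\ge c|u|_2)\ge c$. Hence $\E\min\{(x_b^\T u)^2,|x_b^\T u|\}\ge c|u|_2^2$ for $u\in U$. We also have $\E|x_b^\T u|\le\kappa$ and $\min\{z^2,|z|\}\ge|z|-1$. On the event of Lemma~\ref{lem:weights}, Lemma~\ref{lem:block}(ii) therefore gives
\begin{equation}\label{eq:meanup}
\bar L_\calB(w,h,t,r_+)\le C(1+t^2)J\qquad(w\in\calW,\ h\in2U,\ t\in\R).
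\end{equation}
For $w=w(u,r)$ with $u\in U$ and $r\in[r_-,r_+]$, and for $M\ge\kappa+1$, it gives
\begin{equation}\label{eq:meanlow}
\bar L(w,u,0,r_-)\ge c|u|_2^2J,\qquad \bar L(w,u,\pm M,r_-)\ge c(M-\kappa-1)J .
\end{equation}
The constants so far do not involve $M$. We now fix $M=M(\kappa)$ so large that \eqref{eq:meanup} and \eqref{eq:meanlow} imply
\begin{equation}\label{eq:M}
\bar L(w,u,\pm M,r_-)-\bar L(w,u,0,r_+)\ge3J .
\end{equation}

\begin{lem}\label{lem:update}
There are constants $0<c_*\le1\le C_*$ depending only on $\kappa$, and for each $\zeta\in(0,1]$ a constant $C_\zeta\ge1$ depending only on $\kappa$ and $\zeta$, with the following property. Let $J_0=C_\zeta\ell d$ and assume $\Gamma(\infty)\ge J_0$. With probability at least $1-\delta$, for all $r\in(0,\infty)$, $u\in U$ and $A\supseteq\supp(u)$ with $|A|\le3q$, the quantities \eqref{eq:gQ} at $(\beta^*+ru,r)$ satisfy:
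\begin{enumerate}[(i)]
\item if $\Gamma(r)<J_0$, then $Q\le C_*J_0$;
\item if $\Gamma(r)\ge J_0$, then $Q\ge\Gamma(r)/2$ and
\[
\langle g,u\rangle\ge(c_*|u|_2^2-\zeta)Q,\qquad|g_A|_2\le C_*Q,\qquad\max_j|(g_j)_A|_2\le C_*\sqrt m\,Q .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Fix a range of level $J\ge J_0$, and condition on auxiliary data for which Lemma~\ref{lem:weights} holds. The score observations are independent of these data.

We use Dudley's inequality in the following form \cite[Theorem 8.1.6]{Vershynin}. If the increments of a process have $\psi_2$ norm bounded by a metric, then with probability at least $1-2e^{-z}$ its oscillation is at most
\[
C\int_0^\infty\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon+C\sqrt z\,\operatorname{diam},
\]
where $\mathcal N$ and $\operatorname{diam}$ are the covering number and the diameter of the index set.

Fix $\calB$ and $r'\in\{0,r_-,r_+\}$. Consider $(L_\calB-\bar L_\calB)(w,h,t,r')$ on $\calW\times2U\times[-M,M]$. It is a sum of independent centered terms, and it vanishes at $(h,t)=(0,0)$. Since $\phi_b$ is $1$-Lipschitz and zero at the origin, Lemma~\ref{lem:weights}(a) shows that its increments have $\psi_2$ norm at most
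\[
C|w-w'|_2+C\sqrt{\ell J}\,(|h-h'|_2+|t-t'|).
\]
By Lemma~\ref{lem:weights}(c), with probability at least $1-2e^{-z}$,
\[
\sup|L_\calB-\bar L_\calB|\le C\sqrt{\ell J(d+z)} .
\]
For the set of all blocks, take $z=c\zeta^2J/\ell$ with $c$ small, and take $C_\zeta$ large. For each $\calB_j$, take $z=J/\ell+\log m$ and use $\ell\le J$. For all three values of $r'$ we obtain
\begin{equation}\label{eq:dev}
\sup|L-\bar L|\le\zeta J,\qquad\max_j\sup|L_{\calB_j}-\bar L_{\calB_j}|\le C\sqrt m\,J .
\end{equation}
The total failure probability for this range, including that of Lemma~\ref{lem:weights}, is at most $15\exp(-c\zeta^2J/\ell)$.

The weights are nonnegative, so $L_\calB$ is nondecreasing in its last argument. Compare with $r'=0$, where the mean is zero, and with $r'=r_+$. By \eqref{eq:meanup} and \eqref{eq:dev}, on the whole index set and for all $r\le r_+$,
\begin{equation}\label{eq:Lbd}
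|L(w,h,t,r)|\le CJ,\qquad|L_{\calB_j}(w,h,t,r)|\le C\sqrt m\,J .
\end{equation}

Now let $w=w(u,r)$. Since $\frac12(|z-M|+|z+M|)-|z|=(M-|z|)_+$,
\[
Q=\tfrac12\{L(w,u,M,r)+L(w,u,-M,r)\}-L(w,u,0,r).
\]
Thus $Q\le CJ$ for all $r\le r_+$. For $r\in[r_-,r_+]$, monotonicity, \eqref{eq:M} and \eqref{eq:dev} give $Q\ge3J-2\zeta J\ge J\ge\Gamma(r)/2$.

With $w$ held fixed, $g$ is a subgradient at $u$ of the convex function $h\mapsto L(w,h,0,r)$, which vanishes at zero. For $r\in[r_-,r_+]$, it follows that
\[
\langle g,u\rangle\ge L(w,u,0,r)\ge L(w,u,0,r_-)\ge(c|u|_2^2-\zeta)J .
\]
For a unit vector $h$ supported in $A$ we have $u+h\in2U$, so \eqref{eq:Lbd} gives
\[
\langle g,h\rangle\le L(w,u+h,0,r)-L(w,u,0,r)\le CJ .
\]
The same argument for $\calB_j$ gives $|(g_j)_A|_2\le C\sqrt m\,J$. As $J\le Q\le CJ$, this proves (ii) on the range.

Finally, for each integer $l\ge0$ with $2^lJ_0\le\Gamma(\infty)$, let $\varrho_l$ be the smallest solution of $\Gamma(r)=2^lJ_0$. For the first remaining $l$, put $\varrho_l=\infty$. The intervals $[\varrho_l,\varrho_{l+1}]$ are ranges of level $2^lJ_0$, and they cover $\{r:\Gamma(r)\ge J_0\}$. The bound $Q\le CJ_0$ for $r\le\varrho_1$ gives (i). For large $C_\zeta$, the total failure probability is at most
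\[
\sum_{l\ge0}15\exp(-c\zeta^22^lC_\zeta d)\le e^{-d}\le\delta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:ind}

Choose, in this order,
\begin{gather*}
\zeta=\frac{c_*}{20C_*},\qquad\eta=\frac{c_*}{18C_*^2},\qquad\gamma=1-\frac{\eta c_*}4,\qquad C_0=1+\Big\lceil\frac{16}{(\eta c_*)^2}\Big\rceil,\\
C_1=6C_*C_\zeta C_0,\qquad C_2=C_*/\zeta,\qquad C_3=28C_1 .
\end{gather*}
Then $\lambda=2C_*J_0$ and $K=28\lambda$. Since $n_j\le7|\calB_j|$, we have $\Gamma(\infty)\ge N/7\ge J_0$. We work on the event of Lemma~\ref{lem:update}. The rest of the proof is deterministic.

By Proposition~\ref{prop:inner}, all nodes hold the same iterate $\beta_v$. Since the $Q_j$ are nonnegative, we always have $|\widehat Q-Q|\le m\varepsilon_TQ\le\zeta Q$.

{\em Contraction.} We show by induction that $|\beta_v-\beta^*|_2\le r_v$. This holds for $v=0$. Suppose that it holds at $v$ and that the algorithm does not stop there. Then $u=(\beta_v-\beta^*)/r_v\in U$. If $\Gamma(r_v)<J_0$, Lemma~\ref{lem:update}(i) would give $\widehat Q\le2C_*J_0=\lambda$. So $\Gamma(r_v)\ge J_0$, and Lemma~\ref{lem:update}(ii) applies.

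Let $G=\widehat g/\widehat Q$ and $z=\beta_v-\eta r_vG$. Let $F$ be the set of $q$ coordinates of $z$ kept by $\Pi_q$, and put $A=F\cup S\cup\supp(\beta_v)$. Then $|A|\le3q$. Proposition~\ref{prop:inner} gives $|(\widehat g-g)_A|_2\le C_*m^2\varepsilon_TQ\le\zeta Q$. Hence $|G_A-g_A/Q|_2\le4C_*\zeta$, and
\[
\langle G,u\rangle\ge c_*|u|_2^2-5C_*\zeta,\qquad|G_A|_2\le3C_* .
\]
It follows that
\[
\frac{|(z-\beta^*)_A|_2^2}{r_v^2}=|u-\eta G_A|_2^2\le(1-2\eta c_*)|u|_2^2+10\eta C_*\zeta+9\eta^2C_*^2\le1-\eta c_* .
\]
If $q=p$, this completes the step. Otherwise $q=C_0s$, and we write
\[
\Pi_q(z)-\beta^*=(z-\beta^*)_{F\cup S}-z_{S\setminus F}.
\]
The set $S\setminus F$ has at most $s$ elements and $F\setminus S$ has at least $q-s$. Every entry of $z$ on the first set is at most, in absolute value, every entry on the second. Since $\beta^*$ vanishes on $F\setminus S$,
\[
|z_{S\setminus F}|_2\le\sqrt{\frac s{q-s}}\,|(z-\beta^*)_{F\setminus S}|_2\le\frac{\eta c_*}4|(z-\beta^*)_A|_2 .
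\]
Therefore $|\beta_{v+1}-\beta^*|_2\le(1+\eta c_*/4)(1-\eta c_*/2)r_v\le\gamma r_v$.

{\em Stopping.} Until the algorithm stops, $r_v=\gamma^vR$. Suppose that it stops at radius $r$. Either $\Gamma(r)<J_0$, or $\Gamma(r)\le2Q\le4\widehat Q\le4\lambda$. In both cases $7\Gamma(r)\le K$. By \eqref{eq:Gamma} and $n_j\le7|\calB_j|$,
\[
\sum_{i=1}^N\min\{1,r/\sigma_{(i)}\}^2\le K,\qquad\sum_{i=1}^N\min\{1,r/\sigma_{(i)}\}\le\frac K\alpha=K' .
\]
The first inequality forces $\sigma_{(i)}>r$ for $i>K$, so $r^2\Lambda_2(K)\le K$. In the same way, the second gives $r\Lambda_1(K')\le K'$. Hence $r\le r_*$. \qed

\subsection{Proof of Corollary~\ref{cor}}

For (a), at least $N/4$ indices satisfy $K'<i\le\lceil N/2\rceil$. Thus $\Lambda_1(K')\ge N/(4\sigma_{(\lceil N/2\rceil)})$. The bound in (b) follows from \eqref{eq:rstar}. If $n\ge2K$, deleting at most $K$ observations leaves at least half of the sample at every node. Part (c) follows because each coordinate has error at most $r_v\le r_*$. \qed

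\section{Proofs of Theorems~\ref{thm:known} and \ref{thm:price}}

In this section $c$ and $C$ are absolute constants. We use two standard facts.

First, there is a set $\calT$ of $s$-sparse unit vectors with pairwise distances at least $c$ and with $\log|\calT|\ge ck$. Indeed, for $1\le s'\le p/4$ there are at least $(p/s')^{cs'}$ binary vectors of weight $s'$ with pairwise Hamming distances at least $s'/2$ \cite[Lemma 4.10]{Massart}. For $p\ge4$, normalize these vectors with $s'=\min\{s,\lfloor p/4\rfloor\}$. For $p<4$, use a coordinate vector and its negative.

Second, suppose that laws $P_\beta$, $\beta\in r\calT$, and some law $P^\circ$ satisfy
\begin{equation}\label{eq:fano}
\max_\beta\KL(P_\beta,P^\circ)\le\tfrac15\log|\calT|.
\end{equation}
Then every estimator has error at least $cr$ with probability at least $0.15$ under some $P_\beta$. To see this, let $\bar p$ be the average success probability of a test. By Fano's inequality, $\bar p\log|\calT|$ minus the binary entropy of $\bar p$ is at most the left side of \eqref{eq:fano}. Since $|\calT|\ge2$, this excludes $\bar p\ge0.85$.

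\subsection{Proof of Theorem~\ref{thm:known}}

For $|\beta|_2=r$ we have $\KL(P_\beta,P_0)=\Lambda r^2/2$. So \eqref{eq:fano} holds with $r^2=ck/\Lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:price}}

Write $\Theta=N/k$. We may assume that $D\ge60$ and that $\Theta$ exceeds any given constant depending on $D$. The idea is to move the median of a precise node by changing its law only far in the tails, where its data look like those of an imprecise node.

{\em Step 1: the noise distributions.} Let $\theta\in(0,1]$, and let $\pi$ be a distribution on finitely many scales in $[1,\Theta]$. Let $u_\sigma$ be the uniform density on $[-2\sigma,2\sigma]$, and let $v_\sigma^\pm$ be the uniform density on $\pm[\sigma,2\sigma]$. Let $\bar v_\sigma^\pm$ be a mixture of the $v_{\sigma'}^\pm$ over scales $\sigma'\ge\sigma$ in the support of $\pi$. These objects are specified in Steps 3 and 4. With $\varepsilon_\sigma=\theta/(2\sigma+\theta)\le1/3$, define
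\[
f_\sigma^t=\begin{cases}
(1-\varepsilon_\sigma)u_\sigma+\varepsilon_\sigma\Big(\dfrac{\theta+t}{2\theta}\bar v_\sigma^++\dfrac{\theta-t}{2\theta}\bar v_\sigma^-\Big),&|t|\le\theta,\\[6pt]
u_\sigma(\cdot-t),&|t|>\theta.
\end{cases}
\]
For $|t|\le\theta$, the mass to the left of $t$ is $\{(2\sigma+t)+(\theta-t)\}/\{2(2\sigma+\theta)\}=1/2$. So $f_\sigma^t$ has median $t$ in both cases. It is at most $1/\sigma$ everywhere and at least $1/(6\sigma)$ on $[t-\sigma,t+\sigma]$.

Let the $x_i$ be uniform on $\{-1,1\}^p$. At node $j$, draw $y_i$ from $f_{\sigma_j}^t$ with $t=x_i^\T\beta$, independently over $i$. For every fixed choice of the scales, Assumptions~\ref{ass:x} and \ref{ass:f} hold with $\kappa=6$.

Now draw the $\sigma_j$ independently from $\pi$, and let $P_\beta$ be the resulting law of the data. Given the covariates, the responses of one node have density
\[
F_{\mathbf t}=\sum_\sigma\pi_\sigma\,f_\sigma^{t_1}\otimes\dots\otimes f_\sigma^{t_n},\qquad t_i=x_i^\T\beta .
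\]
For every $\sigma$,
\begin{equation}\label{eq:F0}
F_{\mathbf 0}\ge\pi_\sigma(6\sigma)^{-n}\quad\text{on }[-2\sigma,2\sigma]^n .
\end{equation}

{\em Step 2: reduction.} Put $\bar\Lambda=\E\Lambda=N\sum_\sigma\pi_\sigma\sigma^{-2}$. We show that it suffices to find numbers $I,r>0$ and a function $G$ such that
\begin{gather}
\int\frac{(F_{\theta\varsigma}-G)^2}{F_{\mathbf 0}}\le\theta^2I\quad\text{for all }\varsigma\in\{-1,1\}^n,\label{eq:c1}\\
r^2I\Theta\le c_0,\qquad r^2\min\{s,12\log\Theta\}\le\theta^2,\label{eq:c2}\\
\bar\Lambda\ge4Dk\ell,\qquad r^2\bar\Lambda\ge c\,k\ell/(D\Delta),\label{eq:c3}
\end{gather}
where $c_0$ is a small absolute constant.

On $[-\theta,\theta]^n$, the density $F_{\mathbf t}$ is affine in each $t_i$. Hence $F_{\mathbf t}-F_{\mathbf 0}=\sum_\varsigma c_\varsigma(F_{\theta\varsigma}-G)$, where the coefficients $c_\varsigma=2^{-n}\{\prod_i(1+\varsigma_it_i/\theta)-1\}$ sum to zero and satisfy $|c_\varsigma|\le|\mathbf t|_\infty/\theta$. By \eqref{eq:c1}, $\chi^2(F_{\mathbf t},F_{\mathbf 0})\le CI|\mathbf t|_\infty^2$.

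Let $F^\circ$ be the mixture of $F_{\mathbf 0}$, with weight $1-\Theta^{-2}$, and a product of standard Cauchy densities, with weight $\Theta^{-2}$. Let $P^\circ$ be the law under which the responses of each node have density $F^\circ$, independently of the covariates. Then
\[
\KL(F_{\mathbf t},F^\circ)\le\begin{cases}CI|\mathbf t|_\infty^2+2\Theta^{-2},&|\mathbf t|_\infty\le\theta,\\ C(\log\Theta+|\mathbf t|_\infty),&|\mathbf t|_\infty>\theta.\end{cases}
\]
The second case uses that $F_{\mathbf t}\le1$ and that $F_{\mathbf t}$ is supported on $\{|y|_\infty\le|\mathbf t|_\infty+2\Theta\}$.

Let $\beta\in r\calT$. Then $\E|\mathbf t|_\infty^2\le3r^2\le3$. By \eqref{eq:c2}, the second case is either impossible, because $|t_i|\le\sqrt s\,r$, or has probability at most $6\Theta^{-6}$, by Hoeffding's inequality. By Cauchy--Schwarz, its expected contribution is at most $C\Theta^{-2}$. Summing over the nodes gives
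\[
\KL(P_\beta,P^\circ)\le CN(r^2I+\Theta^{-2})\le Ck(c_0+\Theta^{-1}).
\]
So \eqref{eq:fano} holds, and for some $\beta$ the error is at least $cr$ with $P_\beta$-probability at least $0.15$.

All scales are at least $1$, so $\operatorname{Var}\Lambda\le3\bar\Lambda$. Thus $\Pr(\Lambda<\bar\Lambda/2)\le12/\bar\Lambda\le0.05$. There is therefore a fixed choice of scales with $\Lambda\ge\bar\Lambda/2$ for which the error is at least $cr$ with probability at least $0.1$. For this choice, \eqref{eq:c3} gives $\Lambda_2(Dk\ell)\ge\Lambda-Dk\ell\ge\Lambda/2$ and $r^2\ge ck\ell/(D\Delta\Lambda)$. This is the assertion of the theorem.

{\em Step 3: the case $n\le2$.} Take $\theta=1$ and the two scales $1$ and $A=\sqrt\Theta$. Let $\pi_1=4DA^{-(n+1)/2}$, which is at most $1/2$, and let $\bar v_1^\pm=\bar v_A^\pm=v_A^\pm$. In $L^2(\R)$ we have $\|f_\sigma^{\pm1}\|\le\sigma^{-1/2}$ and $\|f_\sigma^1-f_\sigma^{-1}\|\le\sigma^{-1}A^{-1/2}$. Take $G=F_{(1,\dots,1)}$. Changing one factor at a time gives
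\[
\|F_\varsigma-G\|_{L^2}\le nA^{-1/2}\big(\pi_1+A^{-(n+1)/2}\big)\le CDA^{-(n+2)/2}.
\]
By \eqref{eq:F0} with $\sigma=A$, \eqref{eq:c1} holds with $I=CD^2A^{-2}=CD^2/\Theta$. Take $r^2=c/(D^2\Delta)$ with $c$ small. Then \eqref{eq:c2} holds. Finally, $\bar\Lambda\ge N\pi_1=4Dk\Theta^{(3-n)/4}=4Dk\ell$, which gives \eqref{eq:c3}.

{\em Step 4: the case $n=3$.} Let $L=\lfloor\frac17\log_2\Theta\rfloor$ and $\theta^2=32^{-L}$. Use the scales $2^l$ for $1\le l\le L$, and index all objects by $l$. Put
\[
b_l=L+1-l,\qquad\pi_l=\frac{b_l4^l}Z,\qquad B_l=\sum_{i=l}^Lb_i,\qquad\bar v_l^\pm=\sum_{i=l}^L\frac{b_i}{B_l}v_i^\pm .
\]
The normalizing constant $Z$ lies in $[4^L,2\cdot4^L]$. Also $B_l\ge b_l^2/2$ and $\varepsilon_l\le\theta2^{-l-1}$. Expand $F_{\theta\varsigma}$ according to which of its three factors are $\bar v_l^\pm$. Let $G=\sum_l\pi_l(1-\varepsilon_l)^3u_l^{\otimes3}$ be the part with no such factor.

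Let $G_1$ be the part in which only the first factor is $\bar v_l^\pm$. It vanishes unless $\varsigma_1y_1\in[2^i,2^{i+1}]$ for some $1\le i\le L$. Almost everywhere on that slab,
\[
0\le G_1(y)\le\frac{\theta b_i2^{-i}}Z\sum_{l\le i}\frac{\psi_l(y_2,y_3)}{b_l},\qquad\psi_l=2^l\,u_l\otimes u_l .
\]
In $L^2(\R^2)$ we have $\langle\psi_l,\psi_{l'}\rangle=2^{-|l-l'|}/16$. Therefore
\[
\Big\|\sum_{l\le i}\frac{\psi_l}{b_l}\Big\|_{L^2}^2\le C\sum_{l\le i}b_l^{-2}\le\frac C{b_i}.
\]
Where $G_1$ is nonzero on this slab, \eqref{eq:F0} gives $F_{\mathbf 0}\ge cb_i2^{-i}/Z$. Hence
\[
\int\frac{G_1^2}{F_{\mathbf 0}}\le C\sum_{i=1}^L2^i\cdot\frac{\theta^2b_i^24^{-i}}{Z^2}\cdot\frac1{b_i}\cdot\frac Z{b_i2^{-i}}\le C\theta^2L4^{-L}.
\]
The same bound holds for the other two positions.

Let $G_2$ be the sum of the parts with at least two factors $\bar v_l^\pm$. It is nonnegative, and both its supremum and its integral are at most $C\theta^2$. On its support, $F_{\mathbf 0}\ge c8^{-L}$ by \eqref{eq:F0} and $\pi_L\ge1/2$. So
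\[
\int G_2^2/F_{\mathbf 0}\le C\theta^48^L=C\theta^24^{-L}.
\]
This proves \eqref{eq:c1} with $I=CL4^{-L}$.

Take $r^2=c4^L/(L\Theta)$ with $c$ small. Since $\Theta\ge128^L$ and $\log\Theta\le10L$, both conditions in \eqref{eq:c2} hold. Finally,
\[
\bar\Lambda=\frac{NB_1}Z\ge\frac{NL^2}{4\cdot4^L}\ge\frac{k\Theta^{5/7}}4 .
\]
The last quantity is at least $4Dk\ell$ for large $\Theta$. The middle bound gives $r^2\bar\Lambda\ge ckL\ge c'k\ell$. This proves \eqref{eq:c3}. \qed

\end{document}
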